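# Sequential Bayesian Numerical Integration with Tree-Based Models: Exponential Convergence and a Sharp Breakdown Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian integration methods often evaluate the integrand where the posterior variance is largest. For a Gaussian process prior, this rule ignores the observed values and cannot outperform the best design fixed in advance. For the tree-based prior of BART-Int the rule is truly adaptive, but even its consistency has been unknown. This paper determines its behaviour when the variance is maximised over $S$ random candidates at each of $n$ steps. Under a BART prior in dimension $d$, we show that $O(\log(dS))$ exact evaluations bring the posterior within $1/S$ of the integral, with any prescribed probability. Non-adaptive methods need order $S$ evaluations, and the rule attains every rate that any sequential method can attain. However, too many candidates destroy it: the posterior is consistent if and only if $\log S=o(n)$. We also prove faster-than-polynomial contraction at every fixed step function under a single-tree prior, and optimal recovery of curved discontinuities under log-concave priors.

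## 1 Introduction

Many quantities in statistics and machine learning are integrals of functions that are costly to evaluate. A failure probability may require one run of a simulator per function value, and a population mean may require one interview. Evaluations are then the main expense, and it is natural to let the values seen so far decide where to look next.

We consider integrals of the form
$$
\Pi[f]:=\int_{\mathcal X}f(x)\,d\Pi(x),\tag{1}
$$
where $\Pi$ is uniform on $\mathcal X=[0,1]^d$. A product of continuous distributions reduces to this case by taking quantiles in each coordinate, an operation which maps trees to trees.

*Bayesian probabilistic numerical integration* (BPNI) places a prior on $f$ and reports the posterior distribution of $\Pi[f]$ [5, 10]. A standard design rule evaluates $f$ where its posterior variance is largest [16]. With a Gaussian process (GP) prior and a fixed kernel, this variance does not depend on the observed values, so the whole design could have been computed beforehand. Existing guarantees for sequential BPNI concern Gaussian or transformed Gaussian models [2, 13, 17]. They establish convergence, but no advantage over a good fixed design.

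Zhu et al. [24] replaced the GP by Bayesian additive regression trees (BART) [8], with discontinuous and high-dimensional integrands in mind. Their method, BART-Int, maximises the posterior variance over a set of candidate points. Their concentration theorem assumes that the empirical measure of the design approximates $\Pi$, which a design that seeks out discontinuities has no reason to do. This leaves three questions:

1. **Consistency:** Does the posterior converge to the integral under this design?
2. **Adaptivity:** Can the design beat every non-adaptive method, and how close is it to the best sequential one?
3. **Candidate sets:** How many candidates should be used? Is a finite set merely a cheap substitute for exact maximisation?

***Contributions of the paper:*** We answer all three questions for exact evaluations. An oracle inequality for general priors shows that the number of candidates $S$ determines the norm in which the design controls uncertainty (Theorem 1). For BART, we deduce that accuracy $\varepsilon$ costs $O(\log(d/\varepsilon))$ evaluations when $S\approx1/\varepsilon$ (Theorem 2). The dependence on $\varepsilon$ is optimal, and exponentially better than for non-adaptive methods (Proposition 1). With exponentially many candidates, or with exact maximisation, the method is inconsistent although the prior is correct (Theorem 3). Finally, we obtain guarantees for every fixed step function (Theorem 4) and for curved discontinuities (Theorem 5).

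## 2 Background: BART Priors and Posteriors

A random tree is grown from the root $\mathcal X$. A node at depth $l$ is split with probability $\alpha(1+l)^{-\beta}$, where $\alpha\in(0,1)$ and $\beta>0$. A split node receives a coordinate $j$, uniform on $\{1,\dots,d\}$, and a *cut value* $t$, uniform on $[0,1]$. Its children are its intersections with $\{x_j\le t\}$ and $\{x_j>t\}$. As in [18], cut values are independent, so a node may be empty. Each leaf receives an independent $\mathcal N(0,\tau^2)$ *leaf value*.

The BART prior $\mathbb P$ is the law of a sum of $T$ independent trees of this kind. The hyperparameters $(T,\alpha,\beta,\tau)$ are arbitrary and fixed. We write $K$ for the total number of cuts. Beyond a fixed depth the branching is subcritical, so $K$ has finite moments of all orders, and so does the supremum norm of a draw.

Except in Theorem 4, we work in the average-case setting. The integrand $f$ is drawn from the prior and observed exactly, and the posterior is its conditional law given the data. The symbols $\Pr$ and $\mathbb E$ refer to all sources of randomness. A posterior draw is denoted by $g$. Upper bounds are stated in the norm of $L^1(\Pi)$, and apply to (1) because
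$$
|\Pi[g]-\Pi[f]|\le\|g-f\|_1 .
$$

## 3 Sequential Design for Numerical Integration

Let $\mathbb P_i$ be the posterior after the initial points and $i$ sequential steps, and let $V_i(x)$ be the variance of $g(x)$ under $\mathbb P_i$. We study the algorithm of [24], with candidates drawn from $\Pi$ and variances computed exactly.

> **Algorithm 1** Sequential Design by Posterior Variance
>
> 1. Evaluate $f$ at $n_{\rm ini}\ge0$ independent points from $\Pi$.
> 2. For $i=1,\dots,n$: draw a fresh set $\mathcal C_i$ of $S$ independent points from $\Pi$, let $x^{(i)}$ be the first maximiser of $V_{i-1}$ in $\mathcal C_i$, and evaluate $f(x^{(i)})$.
> 3. Return the law of $\Pi[g]$ under $\mathbb P_n$.

The norm suited to this algorithm is
$$
\|h\|_{(S)}^2:=\mathbb E\max_{s\le S}h(c_s)^2,\qquad c_1,\dots,c_S\ \text{independent from }\Pi,
$$
where the expectation is over the $c_s$ only. It is the $L^2$ norm when $S=1$, and it tends to the $L^\infty$ norm as $S\to\infty$. A set $W$ contains a candidate with probability at least $1-e^{-S\Pi(W)}$. Hence, for all $v>0$,
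$$
\|\sqrt{V_i}\|_{(S)}^2\ \ge\ \tfrac v2\min\{1,\ S\,\Pi(V_i\ge v)\}.\tag{2}
$$
A small norm therefore confines the uncertainty to a set of volume less than $1/S$.

## 4 Theoretical Results

The proofs are collected in Appendix A. We begin with a bound which does not use the tree structure.

**Theorem 1 (Oracle Inequality for Sequential BPNI).** *Let $f$ be drawn from any jointly measurable prior with $\mathbb E\|f\|_\infty^2<\infty$. For every finite set $\mathcal G$ of measurable functions bounded by $B$, Algorithm 1 satisfies*
$$
\frac1n\sum_{i=0}^{n-1}\mathbb E\|\sqrt{V_i}\|_{(S)}^2\ \le\ 4\,\mathbb E\min_{h\in\mathcal G}\|f-h\|_{(S)}^2+\frac{16B^2\log|\mathcal G|}{n}.
$$

The sequence $\mathbb E\,\Pi[V_i]$ is non-increasing, so the left side bounds the expected posterior variance of the integral at step $n$. Algorithm 1 is thus consistent for every such prior when $S$ is bounded. For priors with continuous paths it is consistent however fast $S$ grows, since we may approximate in the supremum norm. For discontinuous priors, $\mathcal G$ must resolve the jumps to within $1/S$. For trees, this takes only $\log|\mathcal G|=O(\log(dnS))$.

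**Theorem 2 (Exponential Convergence of BART-Int).** *Let $f$ be drawn from the BART prior. For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$ and $(T,\alpha,\beta,\tau)$, such that for all $d,S\ge1$, $n_{\rm ini}\ge0$ and $n\ge C\log(2dS)$,*
$$
\mathbb E\,\mathbb P_n\big[\|g-f\|_1>\eta/S\big]\le\eta .
$$

**Proposition 1 (Limits of Other Designs).** *Fix $d$, and let $f$ be drawn from the BART prior. Let $\hat\Pi$ be any estimator, possibly randomised, based on $n$ evaluations.*

1. *There is $p>0$ such that $\Pr\big(|\hat\Pi-\Pi[f]|\ge\frac1{16(n+1)}\big)\ge p$ whenever the design is independent of $f$.*
2. *For each $\gamma>0$ there is $p>0$ such that $\Pr\big(|\hat\Pi-\Pi[f]|\ge e^{-\gamma n}\big)\ge p$ for all large $n$ and all sequential designs.*

Some comments are in order:

1. Taking $S=\lceil1/\varepsilon\rceil$ gives accuracy $\varepsilon$ from $O(\log(d/\varepsilon))$ evaluations. Monte Carlo, quasi-Monte Carlo and GP quadrature with a fixed kernel all need at least order $1/\varepsilon$.
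2. Suppose some method has error at most $\varepsilon_n\to0$ with probability tending to one. Proposition 1 forces $\log(1/\varepsilon_n)=o(n)$, and Theorem 2 then shows that Algorithm 1 achieves the same.
3. The guarantee extends to the posterior median of the integral and to equal-tailed credible intervals. It need not extend to the posterior mean, which is sensitive to improbable undetected features.

One might now expect that more candidates are always better. This is false.

**Theorem 3 (Breakdown for Large Candidate Sets).** *Fix $d$ and $\gamma>0$, and let $f$ be drawn from the BART prior. There are $c,p>0$ such that for all large $n$, all $n_{\rm ini}\le n$ and all $S\ge e^{\gamma n}$, every estimator computed from the data of Algorithm 1, possibly with randomisation, satisfies*
$$
\Pr\Big(|\hat\Pi-\Pi[f]|>\frac{c}{n_{\rm ini}+1}\Big)\ge p .
$$
*The same holds for every design rule with $V_{i-1}(x^{(i)})\ge\frac12\sup_xV_{i-1}(x)$ for all $i$.*

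The variance at a jump does not shrink as its location is learned. Only the volume of the uncertain region shrinks. A finite candidate set eventually misses that region, and the design moves on to smaller jumps. An exact maximiser never misses it. Applying Theorem 3 to a posterior draw, and combining it with Theorem 2, gives the exact threshold.

**Corollary 1 (Sharp Threshold).** *Fix $d$ and $n_{\rm ini}$, and run Algorithm 1 for $n$ steps with $S=S_n$. Under the BART prior, $\Pi[g]-\Pi[f]\to0$ in probability if and only if $\log S_n=o(n)$.*

Average-case statements say nothing about a particular integrand. This matters here, because functions with repeated values or repeated thresholds lie in a null set of the prior. Call $f$ a *step function* if it is constant on the cells of a finite axis-parallel grid. Evaluations remain exact, but we now define the posterior through a Gaussian working likelihood with a small variance $\sigma^2$.

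**Theorem 4 (Contraction at Every Step Function).** *Let $T=1$, $n_{\rm ini}=n$, $S=S_n$ and $\sigma=1/(\sqrt n\,S)$. For every step function $f$ there are $c,C>0$ such that, if $\log S\le n^c$,*
$$
\mathbb E\,\mathbb P_n\Big[\|g-f\|_1>\frac{(\log nS)^C}{nS}\Big]\longrightarrow0 .
$$

Up to logarithms, the accuracy is the reciprocal of the total number of candidates, although only $2n$ points are evaluated. The choice $S=\lceil n^{\log n}\rceil$ beats every polynomial rate at every step function. The theorem covers the step benchmark of [24] and, after taking quantiles, their portfolio loss event $\mathbf 1\{\sum_jc_j\mathbf 1\{x_j>d_j\}>\gamma\}$.

The difficulty is that a design driven by variance need not visit places where the posterior is confidently wrong. We show that confidence forces the marginal likelihood to be nearly as small as the contribution of the correct trees. These trees then retain enough posterior mass to turn any substantial error into variance.

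Our last result shows that the phenomenon is not restricted to finitely many parameters. Let $d\ge2$ and
$$
f(x)=\mathbf 1\{x_d\le b(x_1,\dots,x_{d-1})\},
$$
where $b$ is a random continuous function with values in $[0,1]$. Call its law *log-concave* if all its finite-dimensional marginals are log-concave measures. Examples include GPs conditioned to stay in $[0,1]$ and series with independent uniform coefficients. Define the quantisation error
$$
D(H):=\inf_{|\mathcal B|\le e^H}\ \mathbb E\min_{b'\in\mathcal B}\|b-b'\|_1,
$$
where $\mathcal B$ ranges over sets of measurable $[0,1]$-valued functions.

**Theorem 5 (Optimal Recovery of Curved Discontinuities).** *For every $\eta\in(0,1)$ there is $c>0$ such that, for every log-concave prior on $b$ and all $n,S$ with $S\,D(cn)\le c$,*
$$
\mathbb E\,\mathbb P_n\big[\|g-f\|_1>16/(\eta S)\big]\le\eta .
$$

The largest admissible $S$ gives error of order $D(cn)$. Given its internal randomness, any method that estimates $b$ from $n$ evaluations has at most $2^n$ possible outputs, so its mean $L^1$ error is at least $D(n\log2)$. The two bounds agree up to constant factors in the error and the budget. This optimality concerns recovery of the boundary, and we do not claim it for the single number $\Pi[f]$.

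For a prior supported on a Hölder ball of order $r$, we have $D(H)=O(H^{-r/(d-1)})$ [14]. Algorithm 1 then attains the rate $n^{-r/(d-1)}$, whose exponent is known from purpose-built sequential procedures [6, 15].

## 5 Related Work

Contraction results for Bayesian trees, such as [22], treat designs that do not depend on the responses. Locally adaptive Bayesian integration methods based on non-stationary or partitioned GPs are developed in [11, 23]. Outside the Bayesian framework, adaptivity is known to help for integrands with unknown singularities [20], and specially constructed algorithms learn classification trees at exponential rates [1]. Our results concern the posterior and the variance rule themselves.

The closest positive results come from active learning with discrete labels. The idea that a finite information budget must make uncertain points rare is due to the analysis of query by committee [12], and greedy selection from a fixed pool is analysed in [9]. Theorem 1 implements this idea for real values through the exponential weights bound [7].

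On the negative side, Paninski [19] gave parametric examples in which maximising information is inconsistent because the design dwells on one feature. That mechanism also underlies Theorem 3. Deterioration of information-based sampling with growing pools was observed empirically in [3]. We are not aware of an earlier sharp threshold for the number of candidates, or of an earlier convergence rate for the variance rule under a BART prior.

## 6 Discussion

The sequential design of BART-Int gains an exponential factor over all non-adaptive methods, and the candidate set is essential to this gain. Its size should be the reciprocal of the target accuracy, and it must remain subexponential in the budget.

The analysis has limits. It counts evaluations of $f$ only, while the algorithm computes $nS$ posterior variances, and it ignores Markov chain error. The constants, including the probability $p$ in Theorem 3, have not been optimised. Observation noise is not treated. Finally, Theorem 4 is restricted to one tree. With several trees, jumps in different trees can cancel, and we do not know whether its conclusion then holds at every step function.

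# Appendix

## A Proofs of Theoretical Results

Sections A.1 and A.2 prove Theorems 1 and 2. Section A.3 proves Proposition 1 and Theorem 3, and Sections A.4 and A.5 prove Theorems 4 and 5.

Two facts are used repeatedly. First, if a random variable $Y$ falls in two sets at distance $r$ with probabilities $p_1$ and $p_2$, then
$$
\operatorname{Var}Y=\tfrac12\mathbb E(Y-Y')^2\ge p_1p_2r^2,\tag{3}
$$
where $Y'$ is an independent copy. Second, let $f$ be drawn from the prior. Given the data, draw $g'\sim\mathbb P_i$ and $g\sim\mathbb P_n$ independently, where $i\le n$. Then $(g,g')$ and $(f,g')$ have the same law, so
$$
\Pr(\|g-f\|_1>2r)\le2\Pr(\|g'-f\|_1>r).\tag{4}
$$

### A.1 Proof of Theorem 1

Let $\bar f$ be $f$ clipped to $[-B,B]$. On this interval the square loss is exp-concave with parameter $1/(8B^2)$. The exponentially weighted average of the functions in $\mathcal G$ [7, Section 3.3] therefore gives predictions $p_i$, depending only on $x^{(i)}$ and earlier data, such that for every sequence of points and every $h\in\mathcal G$,
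$$
\sum_{i=1}^n\big(\bar f(x^{(i)})-p_i\big)^2\le\sum_{i=1}^n(\bar f-h)^2(x^{(i)})+8B^2\log|\mathcal G| .
$$
Both $|f-\bar f|$ and $|\bar f-h|$ are at most $|f-h|$. Hence
$$
\sum_{i=1}^n\big(f(x^{(i)})-p_i\big)^2\le4\sum_{i=1}^n\max_{c\in\mathcal C_i}(f-h)^2(c)+16B^2\log|\mathcal G| .
$$
Choose $h$ to minimise $\|f-h\|_{(S)}$. This choice is independent of the candidates, so each maximum has expectation $\mathbb E\min_h\|f-h\|_{(S)}^2$. The posterior mean is the best predictor under square loss, so
$$
\mathbb E\big(f(x^{(i)})-p_i\big)^2\ge\mathbb E\,V_{i-1}(x^{(i)})=\mathbb E\|\sqrt{V_{i-1}}\|_{(S)}^2 .
$$
Taking expectations and dividing by $n$ completes the proof. ∎

### A.2 Proof of Theorem 2

It suffices to show that $S\|g-f\|_1\to0$ in probability along every sequence of $(d,S,n_{\rm ini},n)$ with $\log(2dS)/n\to0$.

**Step 1: a posterior with little variance.** For an integer $k$, consider the condition

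- (R1) $K\le k$, and all leaf values lie in $[-k,k]$.

Let $\mathcal G$ consist of the forests satisfying (R1) whose cut values are multiples of $1/(nS)$ and whose leaf values are multiples of $1/n$. Then $B=Tk$ and $\log|\mathcal G|\le C_k\log(2dnS)=o(n)$.

If $f$ satisfies (R1), rounding its parameters gives $h\in\mathcal G$ with $|f-h|\le T/n$ outside a set of volume $k/(nS)$. Thus $\|f-h\|_{(S)}^2\le T^2/n^2+4B^2k/n$. Otherwise we use $h=0$, which contributes at most $\mathbb E[\|f\|_\infty^2\mathbf 1\{\text{(R1) fails}\}]$. This tends to zero as $k\to\infty$, uniformly in $d$, because $\|f\|_\infty$ is at most the sum of the absolute leaf values.

By Theorem 1 there are deterministic indices $i<n$ with $\mathbb E\|\sqrt{V_i}\|_{(S)}^2\to0$. With (2), this gives
$$
\mathbb E\,\Pi[V_i]\to0,\qquad S\,\Pi(V_i\ge v)\to0\ \text{ in probability for each }v>0.\tag{5}
$$
Let $g'\sim\mathbb P_i$. Its marginal law is the prior, it agrees with $f$ at the design points so far, and $\mathbb E\|f-g'\|_2^2=2\,\mathbb E\,\Pi[V_i]\to0$.

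**Step 2: regular forests.** There are finitely many sets of $0/1$ vectors of length at most $k+T$. Hence there are constants $c_k>0$ and $M\ge1$ with the following property. Any such vector $\phi$ is either at distance at least $c_k$ from the span of such a set $\{\phi_r\}$, or satisfies an integer relation
$$
z_0\phi=\sum_rz_r\phi_r,\qquad z_0\ge1,\qquad z_0+\sum_r|z_r|\le M.\tag{6}
$$
Call a forest *regular* if it satisfies (R1) and the following two conditions:

- (R2) the cut values, together with $0$ and $1$, are pairwise at least $\rho$ apart;
- (R3) every non-trivial integer combination of the leaf values, with coefficients in $[-M,M]$, has absolute value at least $\rho$.

Fix $\epsilon\in(0,1/4)$. Choose $k$ and then $\rho\in(0,1)$ so that a draw is regular with probability at least $1-\epsilon^2$. This probability does not depend on $d$.

A *threshold* of a regular function is a pair $(j,t)$ such that the function jumps across part of $\{x_j=t\}$. The function is constant on the cells of the grid formed by its thresholds. Each threshold separates two adjacent cells whose values differ by at least $\rho$ and whose common face has area at least $\rho^k$.

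Say that $g'$ *matches* $f$ if both are regular, their thresholds in each coordinate pair off at distances below $\rho/4$, and their values on corresponding cells are equal. We claim that
$$
\Pr(g'\text{ does not match }f)\le2\epsilon^2+o(1).\tag{7}
$$

Suppose both are regular. If one has a threshold with no partner within $\rho/4$, then integrating along lines through the face above gives $\|f-g'\|_1\ge\rho^{k+2}/4$. This has probability $o(1)$. Otherwise the thresholds pair off by (R2). Corresponding cells then overlap in volume at least $(\rho/2)^k$, so their values $u$ and $u'$ satisfy
$$
|u-u'|\le(2/\rho)^k\|f-g'\|_1.\tag{8}
$$

To obtain equality, let $\phi(x)\in\{0,1\}^{K+T}$ indicate the leaves of $f$ containing $x$. Let $\mathcal L$ be the span of these vectors at the design points $x_r$. Each design point is determined by earlier data and independent candidates. Given the partitions and the data, the leaf vector is therefore Gaussian conditioned on linear constraints, and $f(x)$ has variance $\tau^2\operatorname{dist}(\phi(x),\mathcal L)^2$. For regular $f$, each value of $\phi$ is taken on a set of volume at least $\rho^k$. The law of total variance gives
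$$
\Pr\big(f\text{ is regular and some }\phi(x)\notin\mathcal L\big)\le\frac{\mathbb E\,\Pi[V_i]}{\tau^2c_k^2\rho^k}\to0 .
$$
Outside this event, (6) gives $z_0u=\sum_rz_rf(x_r)$. Consequently,
$$
z_0(u'-u)=z_0u'-\sum_rz_r\,g'(x_r).
$$
The right side is an integer combination of the leaf values of $g'$, with coefficients in $[-M,M]$. By (R3), either $u=u'$ or $|u-u'|\ge\rho/M$. By (8), the second case has probability $o(1)$. This proves (7).

**Step 3: locating the thresholds.** By (7) and Markov's inequality, with probability at least $1-2\epsilon-o(1)$ the functions matching $f$ have $\mathbb P_i$-mass at least $1-\epsilon$. Fix such an $f$ and such data, and put $a=\epsilon/k$.

For a threshold $(j,t)$ of $f$, let $t_-\le t_+$ be the $a$- and $(1-a)$-quantiles of its partner under $\mathbb P_i$ conditioned on matching. Consider points $x$ with $t_-<x_j<t_+$ whose other coordinates lie in the face described above, farther than $\rho/4$ from the thresholds of $f$. These points fill a volume of at least $(t_+-t_-)(\rho/2)^k$. At each of them, a posterior draw takes each of two values at least $\rho$ apart with probability at least $a/2$. By (3) and (5),
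$$
(t_+-t_-)(\rho/2)^k\le\Pi\big(V_i\ge a^2\rho^2/4\big)=o_{\Pr}(1/S).
$$

The matching functions whose thresholds all lie in their intervals $[t_-,t_+]$ have posterior mass at least $(1-\epsilon)(1-2ka)\ge1-3\epsilon$. Any two of them are within $L^1$ distance $2B\sum(t_+-t_-)=o_{\Pr}(1/S)$. Given the data, $f$ and $g'$ are independent draws from $\mathbb P_i$. For every $r>0$ we therefore have
$$
\Pr(S\|f-g'\|_1>r)\le8\epsilon+o(1).
$$
Since $\epsilon$ is arbitrary, (4) completes the proof. ∎

### A.3 Proofs of Proposition 1 and Theorem 3

For an integer $M\ge1$, divide $[0,1]$ into consecutive intervals $I_0,\dots,I_M$ of equal length. Let $E$ be the following event:

- The first tree is a chain of $M+1$ cuts on coordinate $1$, each in the right child of the previous one, with cut values $t_l\in I_l$. The other trees have no cuts.
- The successive values $u_0,\dots,u_{M+1}$ of $f$ satisfy $u_l\in[2l,2l+1]$ for $l\ge1$.

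This event has positive probability. Given $E$, the $t_l$ are independent, uniform on $I_l$, and independent of $u=(u_l)$. The integral is affine in each $t_l$, with slope $u_l-u_{l+1}$.

For $l\ge1$, an evaluation with $x_1\in I_l$ reveals on which side of $t_l$ the point lies. Let $G_l\subset I_l$ be the interval of values of $t_l$ compatible with these answers. It can be read from the data.

Condition on $E$, $u$, $t_0$ and all the randomness of the method. The values of $(t_1,\dots,t_M)$ producing a given data set form the box $\prod_lG_l$, so this vector is uniform on the box given the data. If at most $N$ data sets are possible, the boxes of relative volume below $\theta/N$ have total probability at most $\theta$. Hence
$$
\Pr\Big(\max_{l\ge1}|G_l|\ge\frac{(\theta/N)^{1/M}}{M+1}\ \Big|\ E\Big)\ge1-\theta.\tag{9}
$$

*Proof of Proposition 1.* The slopes for $l\ge1$ have absolute value at least one. Given $E$ and the data, any estimator thus errs by at least $\frac14\max_l|G_l|$ with probability at least $1/2$. Apply (9) with $\theta=1/2$. For part 1, take $M=1$ and $N=n+1$. For part 2, take $M>(\log2)/\gamma$ and $N=2^n$. In both cases $p=\mathbb P(E)/4$. ∎

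*Proof of Theorem 3.* Take $M>(\log2)/\gamma$.

**Step 1: every selected point has large variance.** Apply (9) at the final step, with $\theta=1/n$ and $N=(n_{\rm ini}+1)^M2^n$. The intervals only shrink over time. So, on $E$ and outside an event of probability $o(1)$, we have $S\max_l|G_l|\ge e^{c'n}$ at every step, for some $c'>0$. By a union bound, outside a further event of probability $o(1)$, every candidate set contains a point whose first coordinate is in the middle half of the longest current interval. At such a point,
$$
V_i(x)\ge\mathbb P_i(E)\operatorname{Var}_{\mathbb P_i}\big(g(x)\mid E\big)\ge\tfrac3{16}\mathbb P_i(E).
$$

Let $E'=E\cap\{\xi/2\le|u_0-u_1|\le\xi\}$. For $\xi\le1$ we have $\mathbb P(E')\ge c''\xi$, where $c''>0$ does not depend on $\xi$. Stopping the martingale $\mathbb P_i(E)$ when it first falls below $32\xi^2$ gives
$$
\Pr\big(E,\ \min_i\mathbb P_i(E)<32\xi^2\big)\le32\xi^2 .
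$$
Fix $\xi$ so small that $4p:=c''\xi-32\xi^2>0$. With probability at least $4p-o(1)$, the event $E'$ holds and $V_{i-1}(x^{(i)})\ge3\xi^2$ for all $i$. We have left a factor of two to spare, so this also holds for any rule attaining half of the supremum.

**Step 2: the small jump is rarely visited.** Let $Q=\{x:x_1\in I_0\}$, and let $y$ be the first value observed in $Q$. Let $N_i$ be the expectation of $16\|g\|_\infty^4$ under $\mathbb P_i$. By Doob's inequality there is a constant $\Lambda\ge4$ with $\Pr(\max_iN_i>\Lambda)\le p$.

Call step $i$ a *trial* if $x^{(i)}\in Q$, the set $Q$ has been visited before, $V_{i-1}(x^{(i)})\ge3\xi^2$ and $N_{i-1}\le\Lambda$. This is decided before $f(x^{(i)})$ is seen. At a trial, the Cauchy–Schwarz inequality gives
$$
3\xi^2\le\mathbb E_{\mathbb P_{i-1}}\big(g(x^{(i)})-y\big)^2\le\xi^2+\Big(\Lambda\,\mathbb P_{i-1}\big[|g(x^{(i)})-y|>\xi\big]\Big)^{1/2}.
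$$
Each trial thus returns a value farther than $\xi$ from $y$ with conditional probability at least $4\xi^4/\Lambda$. On $E'$ this never happens. Choose $m$ with $(1-4\xi^4/\Lambda)^m\le p$. The probability that $E'$ holds and $m$ trials occur is then at most $p$.

Let $F$ be the event that $E'$ holds and at most $m$ sequential points lie in $Q$. We have shown that $\Pr(F)\ge2p-o(1)$.

**Step 3: the integral stays uncertain.** Condition on $E'$, $u$, $t_1,\dots,t_M$ and all the randomness of the method. As $t_0$ varies, at most $(n_{\rm ini}+1)2^m$ data sets are compatible with $F$. Each gives one estimate, which is within $\varepsilon$ of $\Pi[f]$ only for $t_0$ in an interval of length at most $4\varepsilon/\xi$. Therefore
$$
\Pr\big(F,\ |\hat\Pi-\Pi[f]|\le\varepsilon\big)\le(n_{\rm ini}+1)\,2^m(M+1)\,4\varepsilon/\xi .
$$
For $\varepsilon=c/(n_{\rm ini}+1)$ with $c$ small, this is at most $p/2$. The error exceeds $\varepsilon$ with probability at least $3p/2-o(1)$, which proves the theorem. ∎

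### A.4 Proof of Theorem 4

Write $R=\log(nS)$ and $\delta=1/(nS)$, so that $\sigma^2=n\delta^2\le1/n$. Constants $C$ and $c_0$ depend on $f$, $d$ and the prior, and may change from line to line. We take the exponent $c$ so small that each of the finitely many powers of $R$ appearing below is $o(n^{1/(2d)})$. Choose $\kappa>0$ such that distinct values of $f$ differ by at least $4\kappa$. In this section, the *thresholds* of $f$ are the interior breakpoints of its grid.

**Frames and patterns.** The thresholds divide each axis into intervals. A *frame* $\Gamma$ is the product grid obtained by choosing one number in the middle third of each interval. It has one point in each cell of $f$. A *gap* is the interval between two consecutive chosen numbers on one axis, and contains exactly one threshold. An *edge* is an axis-parallel segment joining two neighbouring points of $\Gamma$. It is a *jump edge* if $f$ differs at its endpoints.

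A node of a tree is *visible* if both its children meet $\Gamma$. Its cut value then lies in a gap. Two visible nodes on one root-to-leaf path never use the same gap. For an edge $e$, let $\nu(e)$ be the visible node separating its endpoints. A node is *active* if it equals $\nu(e)$ for some jump edge $e$.

The visible nodes define a recursive partition of $\Gamma$, which we call the *pattern* of the tree. A pattern is *exact* if $f$ is constant on each of its parts. Its *cost* is the number of active nodes plus the number of parts. Let $\lambda$ be the least cost of an exact pattern. It does not depend on the frame.

**Lemma 1.** *Suppose a tree has an exact pattern, every non-empty leaf meets $\Gamma$, and every active cut value is within $r$ of the threshold in its gap. For almost every $x$ farther than $r$ from all threshold hyperplanes, $f(x)$ equals the value of $f$ at the frame points in the leaf of $x$.*

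*Proof.* We may assume that no coordinate of $x$ is a frame coordinate. Let $q$ be the frame point in the cell of $x$. We follow $x$ down the tree, moving $q$ when necessary, and maintain three properties: $q$ lies in the current node, $f(q)=f(x)$, and no frame coordinate lies strictly between $q_j$ and $x_j$ for any $j$.

A split node that is not visible has an empty child, so it does not separate $x$ from $q$. Suppose a visible node separates them in coordinate $j$. Then $x_j$ lies in its gap, and $q_j$ is an endpoint of that gap. The gap has not been used earlier on the path, so $q_j$ has not been moved. Hence $q_j$ and $x_j$ are on the same side of the threshold. It follows that $x_j$ lies between the cut value and the threshold, so the node is not active. Move $q$ across the gap to the neighbouring frame point. This point lies in the child containing $x$ and has the same value of $f$. ∎

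A node *crosses* an edge $e$ if both its children meet $e$. Such a node has its cut value in the gap of $e$. By convexity, it is $\nu(e)$ or a descendant of $\nu(e)$. Consequently:

(∗) If two edges $e,e'$ have the same gap and are crossed by nodes on a common path, then $\nu(e)=\nu(e')$.

Let $L\ge R^2\delta$, and assign to each jump edge an interval $J_e$ of length at most $L$. Define $A$ to be the set of trees $g$ such that:

- $|g-f|\le R^2\delta$ on $\Gamma$;
- each jump edge $e$ is crossed by a node with cut value in $J_e$.

Call a parameter *pinned* if it is a cut value in $\bigcup_eJ_e$, or a leaf value within $R^2\delta$ of a value of $f$.

**Lemma 2.** *For large $n$, every $g\in A$ has an exact pattern and at least $\lambda$ pinned parameters. Moreover, $\mathbb P(A)\le CL^\lambda$, uniformly in the frame and the intervals.*

*Proof.* The pattern is exact because $R^2\delta<\kappa$. For each active node, choose a jump edge $e$ that it separates and a node crossing $e$ with cut value in $J_e$. Call the latter node its *witness*. By (∗), distinct active nodes have distinct witnesses. The cut values of the witnesses and the values of the leaves meeting $\Gamma$ are pinned, and there are at least $\lambda$ of them.

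Given the shape of the tree, its $2K+1$ parameters are independent with bounded densities. A union bound gives $\mathbb P(A)\le\mathbb E[(2K+1)^\lambda](CL)^\lambda$. ∎

We now prove the theorem. Let $\ell_i(g)=\exp\{-\sum(g-f)^2/(2\sigma^2)\}$, with the sum over the design points up to step $i$, including the initial ones. Put $Z_i=\int\ell_i\,d\mathbb P$. Both quantities are at most one and non-increasing in $i$.

**Step 1: a lower bound on $Z_n$.** Let $U_0$ be the set of points within $\delta/R$ of a threshold hyperplane. With probability $1-O(1/R)$, no initial point or candidate lies in $U_0$. We work on this event.

Fix a frame and an exact pattern of cost $\lambda$. Let $A^*$ consist of the trees realising this pattern with no other cuts, whose active cut values are within $\delta/R$ of their thresholds and whose leaf values are within $\delta$ of the correct values. The remaining cut values are free in their gaps. By Lemma 1, these trees satisfy $|g-f|\le\delta$ almost everywhere outside $U_0$, so $\ell_n\ge e^{-1}$ on $A^*$. Thus
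$$
Z_i\ge\int_{A^*}\ell_i\,d\mathbb P\ge\zeta:=c_0(\delta/R)^\lambda\qquad\text{for all }i\le n.\tag{10}
$$

**Step 2: the effect of the initial points.** Let $u\le\sigma$, and suppose $\Pi(|g-f|>u)>R^2\sigma^2/(nu^2)$. Since $1-e^{-t/2}\ge t/4$ on $[0,1]$, averaging over the initial points gives $\mathbb E\,\ell_0(g)\le e^{-R^2/4}$.

Apply this with $u=R^2\delta$ and with $u=\sigma$. We use Fubini's theorem, Markov's inequality and $\zeta\ge e^{-CR}$. With probability tending to one, every $\mathbb P_i$ then gives mass $1-o(1)$, uniformly in $i$, to the trees satisfying
$$
\Pi(|g-f|>R^2\delta)\le R^{-2},\qquad\Pi(|g-f|>\sigma)\le R^2/n.\tag{11}
$$

Now draw the coordinates of a frame independently and uniformly from the middle thirds. Each frame point has a bounded density, and each edge meets a given set $U$ in expected length at most $C\,\Pi(U)$. Markov's inequality and (11) yield:

(F) For every $i$ and measurable $U$, there is a frame whose edges meet $U$ in length at most $C\,\Pi(U)$, and for which $\mathbb P_i[|g-f|\le R^2\delta\text{ on }\Gamma]=1-o(1)$.

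**Step 3: a posterior with little variance.** Given the partition, $\Delta=g(x)-f(x)$ is Gaussian under $\mathbb P_i$, with bounded mean and variance. In particular, $V_i\le C$. Any Gaussian variable satisfies $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$, so the Paley–Zygmund inequality gives $\mathbb E\Delta^2\le C\,\mathbb E\min\{\Delta^2,1\}$ here. Averaging over partitions at $x=x^{(i+1)}$, and using $\sigma\le1$, we obtain
$$
V_i(x^{(i+1)})\le C\,\mathbb E_{\mathbb P_i}\big[1-e^{-\Delta^2/(2\sigma^2)}\big]=C\Big(1-\frac{Z_{i+1}}{Z_i}\Big)\le C\log\frac{Z_i}{Z_{i+1}}.
$$
Sum over the $i<n$ with $Z_i\ge\zeta$, bounding the last such term by $C$. The sum is at most $CR$. Taking expectations gives
$$
\mathbb E\sum_{i<n}\|\sqrt{V_i}\|_{(S)}^2\,\mathbf 1\{Z_i\ge\zeta\}\le CR .
$$
By (10) and Markov's inequality, with probability tending to one some $i<n$ has $\|\sqrt{V_i}\|_{(S)}^2\le R^2/n$. For this $i$, (2) gives
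$$
\Pi(V_i\ge v)\le2R^2\delta/v\qquad\text{whenever }v>2R^2/n.\tag{12}
$$
From now on the data and $i$ are fixed, and (10), (11) and (12) hold.

**Step 4: an upper bound on $Z_i$.** Put $a=1/(8+8N_e)$, where $N_e$ is the number of edges in a frame. Let $y=u+2\kappa$ for some value $u$ of $f$, so that $y$ is at least $2\kappa$ from all values of $f$. We claim that there is a constant $v_0>0$ such that, for large $n$,
$$
a\le\mathbb P_i[g(x)>y]\le1-a\quad\Longrightarrow\quad V_i(x)\ge v_0.\tag{13}
$$

By the law of total variance, the leaf of $x$ contains no design point with posterior probability at most $V_i(x)/\tau^2$. If it does contain one and $|g(x)-y|\le\kappa$, then $\ell_i(g)\le e^{-\kappa^2n/2}=o(\zeta)$. Thus
$$
\mathbb P_i[|g(x)-y|\le\kappa]\le V_i(x)/\tau^2+o(1).
$$
Either $V_i(x)\ge a\tau^2/4$, or both $\{g(x)<y-\kappa\}$ and $\{g(x)>y+\kappa\}$ have mass at least $a/2$. In the second case, (3) gives $V_i(x)\ge a^2\kappa^2$. This proves (13).

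Apply (F) with $U=\{V_i\ge v_0\}$. Take a jump edge with endpoint values $u<u'$, and let $y=u+2\kappa$. Along the edge, $\mathbb P_i[g(x)>y]$ moves from $o(1)$ to $1-o(1)$. It is continuous, because $\mathbb P_i\ll\mathbb P$ and cut values have no atoms. There is therefore a subsegment along which it moves from $a$ to $1-a$ while staying in $[a,1-a]$.

Let $J_e$ be the projection of this subsegment on the axis of the edge. By (12) and (13), its length is at most $CR^2\delta$. With posterior probability at least $1-2a$, the tree takes different values at the two ends of the subsegment. In that case, a node with cut value in $J_e$ crosses the edge.

It follows that $\mathbb P_i(A)\ge1/2$. Since $\ell_i\le1$, Lemma 2 gives $Z_i\le2\,\mathbb P(A)\le C(R^2\delta)^\lambda$. Comparison with (10) yields
$$
\mathbb P_i(A^*)\ge c_0R^{-3\lambda},\qquad\mathbb P_n(\cdot)\le\frac{Z_i}{Z_n}\,\mathbb P_i(\cdot)\le CR^{3\lambda}\,\mathbb P_i(\cdot).\tag{14}
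$$

**Step 5: errors create variance.** For almost every $x\notin U_0$, the trees in $A^*$ are within $\delta$ of $f(x)$. By (3) and (14),
$$
\mathbb P_n\big[|g(x)-f(x)|>\kappa\big]\le CR^{6\lambda}\,V_i(x).
$$
Let $U$ be the union of $U_0$, the exceptional null set and $\{V_i\ge R^{-6\lambda-1}\}$. By (12), $\Pi(U)\le CR^{6\lambda+3}\delta$. Outside $U$, the probability above is $O(1/R)$.

Apply (F) to $\mathbb P_n$ and this set $U$, and put $L=R^{6\lambda+4}\delta$. On each jump edge, choose two points outside $U$, on opposite sides of the threshold and within $L/2$ of it. With $\mathbb P_n$-probability $1-o(1)$, the tree is within $\kappa$ of $f$ at all these points. Hence $\mathbb P_n(A)=1-o(1)$, where $J_e$ is now the interval of length $L$ centred at the threshold.

**Step 6: excluding spurious leaves.** Let $w=(R^2/n)^{1/(2d)}$, so that $w\ge\sigma$ and $w^d\ge R^2/n$. Let $A'$ be the set of trees with $\lambda$ pinned parameters and one further parameter of either of these kinds:

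- a leaf value within $w$ of a value of $f$;
- a cut value within $w$ of $0$, of $1$, or of another cut value.

Integrating out the further parameter first, the union bound of Lemma 2 gives $\mathbb P(A')\le CL^\lambda w$. By (10), $\mathbb P_n(A')\le CR^{\lambda(6\lambda+5)}w\to0$.

Take $g\in A\setminus A'$ satisfying (11), and suppose that a non-empty leaf misses $\Gamma$. Its value is not among the pinned parameters exhibited in Lemma 2. Since $g\notin A'$, this value is farther than $w$ from all values of $f$. By (11), the leaf has volume at most $R^2/n$, so one of its sides has length at most $w$.

Each endpoint of that side is $0$, $1$, or the cut value of an ancestor. Since $g\notin A'$, any such ancestor is a witness. Witnesses lie within $L$ of thresholds, and thresholds are bounded away from $0$, from $1$ and from each other on the same axis. The two endpoints thus come from distinct witnesses in the same gap and on a common path. This contradicts (∗).

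Every non-empty leaf therefore meets $\Gamma$. A witness has two non-empty children, so it is visible. It shares a gap and a path with its active node, so it equals that node. All active cut values are thus within $L$ of their thresholds.

By Lemma 1, $|g-f|\le R^2\delta$ outside a set of volume $CL$. Also $\|g\|_\infty\le\|f\|_\infty+1$, since every non-empty leaf meets $\Gamma$. We conclude that $\|g-f\|_1\le CL\le R^{6\lambda+5}\delta$ on a set of $\mathbb P_n$-mass $1-o(1)$. ∎

### A.5 Proof of Theorem 5

Choose a set $\mathcal B$ of at most $e^{cn}$ functions with mean quantisation error at most $2c/S$. Let $\mathcal G$ consist of the indicators of their subgraphs. If $h$ corresponds to $b'$, then $\|f-h\|_{(S)}^2\le S\|b-b'\|_1$. Theorem 1 gives an index $i<n$ with $\mathbb E\|\sqrt{V_i}\|_{(S)}^2\le24c$. By (2),
$$
\Pr\big(\Pi(V_i\ge3/16)\ge1/S\big)\le256c=\eta/4,
$$
on taking $c=\eta/1024$.

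Each observation restricts one value of $b$ to a half-line. Restriction to convex sets and marginalisation preserve log-concavity [4, 21]. Hence, for each $u\in[0,1]^{d-1}$, the posterior law of $b(u)$ is a point mass or has a log-concave density.

In the second case, let $m$ be its median and $m+r$ its upper quartile. The survival function is log-concave, so $\mathbb P_i[b(u)>m+sr]\le2^{-s-1}$ for $s\ge1$. Integrating gives $\mathbb E_{\mathbb P_i}(b(u)-m)_+\le r$. The same argument applies below the median. In both cases, $\mathbb E_{\mathbb P_i}|b(u)-m|$ is at most the interquartile range.

When $x_d$ lies strictly between the quartiles, $V_i(u,x_d)\ge3/16$. Integrating over $u$, we find for $g'\sim\mathbb P_i$ that
$$
\mathbb E\big[\|f-g'\|_1\mid\text{data up to step }i\big]\le2\,\Pi(V_i\ge3/16).
$$
Markov's inequality now gives $\Pr(\|f-g'\|_1>8/(\eta S))\le\eta/2$, and (4) completes the proof. ∎
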